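# Restless Bandits with Exogenous Dynamics and Metric Switching Costs: Separable Approximations, Index Policies and Relaxation Gaps

Claude

*Autonomous unpublished manuscript*

Abstract— **Index policies for bandit problems with switching costs usually require each cost to be the sum of a tear-down cost and a set-up cost. Travel distances are not of this form, and linear programming relaxations that track the position of the server were introduced to treat them directly. We determine the worst-case loss of both approaches for one server and $N$ fully observed sites that evolve as independent stationary Markov chains, unaffected by the server. Rewards are nonnegative and discounted, costs are symmetric and metric, and the starting site can be chosen. The loss is the factor by which the rewards must be multiplied to close the gap. Replacing the distances by their best separable upper bound loses a factor $(2+o(1))\ln N/\ln\ln N$. The constant 2 is exact, and an index policy computable in polynomial time attains it up to an arbitrarily small additive error. In contrast, the first-order relaxation of Le Ny and Feron loses a factor $\Theta(\sqrt N)$. The relaxation with marginals on $k$ sites loses $\Theta(\sqrt{N/k})$ for $k\le N^{1-\beta}$, where $\beta>0$ is fixed.**

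## I. Introduction

In a bandit problem, a server divides its time among $N$ projects whose states change at random. When idle projects are frozen and switching is free, an index policy is optimal [2]. When idle projects keep evolving, we have the restless bandits of Whittle [3], for which optimization is PSPACE-hard [4]. Switching costs are a second source of difficulty, since they rule out optimal index policies even for frozen projects [5].

Index methods remain useful when the switching costs are *separable*, that is, when each one is a charge for leaving a project plus a charge for entering another [6], [7], [8]. Le Ny and Feron [1] pointed out that this excludes surveillance problems, where the projects are sites and the costs are distances. They built a relaxation from the joint frequencies of the state of one site and the move of the server. They also noted that it can be tightened by using several sites at once, as in [9].

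This raises a question: how much is actually lost by treating distances as set-up and tear-down costs, and does the relaxation that avoids this simplification lose less? We answer it for *exogenous* sites, whose evolution does not depend on the server. This class isolates the effect of the distances, because without them the greedy policy is optimal. Under the assumptions of Section II, the separable model has the much smaller worst-case loss for large $N$. To match it, the relaxations need marginals on $\Omega(N(\ln\ln N/\ln N)^2)$ sites.

Neither [1] nor its multi-server extension [10] gives an a priori performance guarantee. The closest such result known to us is the 2-approximation in [8] for monotone restless bandits, where the switching costs are separable. Constant factors for metric costs are obtained in [11] and [12], for frozen projects and different objectives. Relaxations with separable value functions are compared in [13]. Our problem is also a reward version of a metrical task system [14]. Competitive ratios for those systems concern the movement cost plus the forgone reward, so they say little when most rewards must be forgone. Near-optimal policies for Markovian tasks are computed in [15], with an effort that grows with the number of states of the driving chain. Here that number is exponential in $N$.

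Several of our ingredients have precedents. From [8] we take the idea of balancing one global multiplier against the total profit of the projects, and of analyzing the resulting policy with a potential. Policies organized around fixed bases appear in [16] and [17]. Violations of Bellman's inequality are controlled on average in [18]. The quantity $\ln N/\ln\ln N$ enters as the maximum load of a random allocation [19].

Section II defines the model and the two losses. Section III constructs the index policy and a matching performance bound. Section IV rounds the relaxations. Section V gives the examples that show both analyses to be tight.

## II. Formulation of the Problem

### A. Exogenous Sites and Metric Switching Costs

Site $i\in[N]$ has state $X^i_t$ at time $t=1,2,\dots$, and $X_t$ is the vector of all states. The server is at $S_t$, observes $X_t$, and chooses a site $A_t$. It pays $c_{S_tA_t}$, earns $r_{A_t}(X_t^{A_t})$, and is then at $S_{t+1}=A_t$. Policies may be randomized and may depend on the history. *The following assumptions hold throughout.*

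- The sites are independent finite Markov chains. The transition matrix $P_i$ of site $i$ is the same whether or not the site is visited.
- The initial distribution $\nu_i$ is stationary for $P_i$.
- The rewards $r_i$ are nonnegative, and passive sites earn nothing.
- The costs are nonnegative and symmetric, satisfy the triangle inequality, and have $c_{ss}=0$.
- The starting site $S_1$ is part of the policy, and is chosen before $X_1$ is observed.

Under every policy, $X_t$ therefore has the law $\nu=\prod_i\nu_i$. For a function $f$ of the states, $\mathbb E f$ denotes its mean under $\nu$, and $Pf(x)=\mathbb E[f(X_{t+1})\mid X_t=x]$. For a discount factor $\alpha\in(0,1)$, we write

$$\langle f_t\rangle=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}\,\mathbb E f_t .$$

A policy $u$ has reward $R(u)=\langle r_{A_t}(X_t^{A_t})\rangle$ and cost $C(u)=\langle c_{S_tA_t}\rangle$. When the rewards are multiplied by $\kappa>0$, the optimal value is

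$$Z^*(\kappa)=\max_u\,\{\kappa R(u)-C(u)\}.$$

This value is nondecreasing in $\kappa$. It is nonnegative because the server can stay in place.

### B. Separable Models and Linear Programming Relaxations

A *separable model* is a cost matrix $c'\ge c$ with $c'_{ss}=0$ and

$$c'_{sa}=c^{\rm out}_s+c^{\rm in}_a\quad(s\ne a),\qquad c^{\rm out},c^{\rm in}\ge0 .$$

For example, any site $h$ can serve as a *hub*, giving the model $c^h_{sa}=c_{sh}+c_{ha}$ for $s\neq a$. Let $Z^{\rm sep}(\kappa)$ be the supremum, over all separable models, of the optimal value with $c'$ in place of $c$.

The *relaxation of order $k$* has nonnegative variables $\rho^I(x_I;s,a)$ for every set $I$ of at most $k$ sites. For a starting site $s_1$, they satisfy

$$\sum_a\rho^I(x_I;s,a)=(1-\alpha)\nu_I(x_I)1_{\{s=s_1\}}+\alpha\sum_{y_I,s'}\rho^I(y_I;s',s)P_I(y_I,x_I),\tag{1}$$

$$\sum_{x_i}\rho^I(x_I;s,a)=\rho^{I\setminus\{i\}}(x_{I\setminus\{i\}};s,a),\qquad i\in I,\tag{2}$$

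where $\nu_I$ and $P_I$ are products over $I$. Put $F=\rho^{\emptyset}$. We denote by $Z^k(\kappa)$ the maximum, over $s_1$ and $\rho$, of

$$\kappa\sum_{i,x_i,s}r_i(x_i)\rho^{\{i\}}(x_i;s,i)-\sum_{s,a}c_{sa}F(s,a).$$

For $k=1$ this is program (8) of [1], and for $k=N$ it is exact. We use one standard fact [20]: a nonnegative solution of (1) is the discounted occupation measure of the stationary policy that starts at $s_1$ and, in state $(x_I;s)$, chooses $a$ with probability proportional to $\rho^I(x_I;s,a)$.

We have $Z^{\rm sep}\le Z^*\le Z^k$. Since the objective is a difference, we measure the two gaps by scaling the rewards:

$$\Gamma^{\rm sep}(N)=\inf\{\kappa>0:\ Z^*(1)\le Z^{\rm sep}(\kappa)\text{ for all instances with $N$ sites}\},$$

$$\Gamma^{k}(N)=\inf\{\kappa>0:\ Z^k(1)\le Z^*(\kappa)\text{ for all instances with $N$ sites}\}.$$

The instances range over all chains, rewards, metrics and discount factors allowed above. Upper bounds on these quantities are bicriteria guarantees, and do not bound the ratio of two values at the same $\kappa$.

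If the starting site is prescribed, the server can first travel to the site it would have chosen. Theorems 1 and 2 then hold with an additional error of at most $(1-\alpha)\max_{s,a}c_{sa}$ in the values.

## III. An Index Policy Based on Separable Costs

### A. The Single-Site Problems

Fix a level $L>0$ and let $g_i=(r_i-L)^+$. For each site $i$ and each hub $h$, define functions of the state of site $i$ by

$$V_i=(g_i+\alpha PV_i-L)^+,\tag{3}$$

$$W_i^h=\max\{\alpha PJ_i^h,\ g_i-2c_{hi}+\alpha PV_i\},\qquad J_i^h=(W_i^h-L)^+ .\tag{4}$$

These equations have unique solutions, by contraction. They describe a site with rewards $g_i$ that rents the server at $L$ per period and may end the lease at any time. The value of the lease is $V_i$ if the server is on site. It is $J^h_i$ if the server is waiting at $h$ and can be summoned for the price of a round trip.

Set

$$\theta_i^h=\min\{1,W_i^h/L\}\in[0,1],\qquad \mu^h=\sum_i\left(L\,\mathbb E\theta_i^h+(1-\alpha)\,\mathbb EJ_i^h\right).$$

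Then $W_i^h=J_i^h+L\theta_i^h$, and $\theta_i^h=1$ wherever $J_i^h>0$. For $h=i$, the solution of (4) is $J_i^i=V_i$, because $g_i\ge0$. Hence

$$1_{\{i=h\}}\,g_i+\alpha PJ_i^h\le J_i^h+L\theta_i^h .\tag{5}$$

Equation (4) also gives $\|J_i^s-J_i^a\|_\infty\le\max\{\alpha\|J_i^s-J_i^a\|_\infty,\,2|c_{si}-c_{ai}|\}$, and so

$$\|J_i^s-J_i^a\|_\infty\le 2c_{sa}.\tag{6}$$

We show next that a large value of some $\mu^h$ yields a good policy, and that small values of all the $\mu^h$ yield a bound on every policy.

### B. The Index Policy

Fix $h$ and omit it from the superscripts. Let $\Omega_i$ be the set of states of site $i$ where the second term of the maximum in (4) is strictly larger than the first. The server starts at $h$, with no job in progress. In each period it applies the first rule that is available.

1. If it worked on a job at site $i$ in the previous period and $V_i(x_i)>0$, it continues that job.
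2. If some site $i$ with the largest index $J_i(x_i)$ has $x_i\in\Omega_i$, it starts a job at such a site.
3. Otherwise it goes to $h$, or remains there.

*Lemma 1:* If $\mu^h\ge55L$, then this policy has value at least $L/2$, even when it is charged the costs $c^h$.

*Proof:* Charge $2c_{hi}$ whenever a job starts at $i$, and charge nothing else. This pays for the return to the hub in advance, so it overestimates the discounted cost under $c^h$.

Let $M(x)=\max_iJ_i(x_i)$. Put $\Phi_t=V_i(X^i_t)$ if rule 1 applies to site $i$ at time $t$, and $\Phi_t=M(X_t)$ otherwise. Let $\psi_t$ be the net earning at time $t$ plus $\alpha\,\mathbb E_t\Phi_{t+1}-\Phi_t$, where $\mathbb E_t$ conditions on the history up to time $t$. By telescoping, the value of the policy is at least

$$(1-\alpha)\,\mathbb EM+\langle\psi_t\rangle .$$

After a period of work at $i$ we have $\Phi_{t+1}\ge V_i(X^i_{t+1})$. There are four cases.

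- Under rule 1, $\psi_t\ge g_i+\alpha PV_i-V_i=L$.
- Under rule 2, $\psi_t\geq L+W_i-J_i\ge L$, provided $r_i=g_i+L$. To check this, note that (6) gives $J_i\ge V_i-2c_{hi}$. Thus $\alpha PJ_i\ge\alpha PV_i-2c_{hi}$, and $g_i>0$ on $\Omega_i$.
- Under rule 3 with $M>0$, a site $i$ of largest index has $x_i\notin\Omega_i$. Hence $\psi_t\ge\alpha PJ_i-J_i=W_i-J_i=L$.
- Under rule 3 with $M=0$, no site has $x_i\in\Omega_i$, and $\psi_t\ge\alpha PM\ge0$.

Call $x$ *bad* if $M(x)=0$, no $x_i$ lies in $\Omega_i$, and $\alpha PM(x)<L$. The value is then at least

$$(1-\alpha)\,\mathbb EM+L\,\bigl(1-\nu(\text{bad})\bigr).\tag{7}$$

Let $a_i=\nu_i(J_i>0)$. If $\prod_i(1-a_i)\le1/2$, then $\nu(\text{bad})\le1/2$ and we are done. Otherwise $\sum_ia_i<\ln2$, and

$$\mathbb EM\ge\sum_i\mathbb EJ_i\prod_{j\ne i}(1-a_j)\ge\tfrac12\sum_i\mathbb EJ_i .$$

If $(1-\alpha)\sum_i\mathbb EJ_i\ge L$, the first term of (7) suffices. We may therefore assume that $\sum_i\mathbb E\theta_i>54$.

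Since each $\mathbb E\theta_i$ is at most 1, there are six disjoint sets of sites on each of which these means sum to a number in $[8,9)$. One of them, say $H$, has $\sum_{i\in H}a_i<(\ln2)/6<1/8$. Define

$$\zeta(x)=\sum_{j\in H}\mathbb P\bigl(J_j(X^j_{t+1})>0\mid X_t=x\bigr).$$

By stationarity $\mathbb E\zeta<1/8$, so $\nu(\zeta>1/2)\le1/4$.

In a bad state, $\alpha PJ_i=W_i=L\theta_i$ for every $i$. Counting only the next states in which exactly one site of $H$ has a positive index, we obtain

$$L>\alpha PM\ge(1-\zeta)\,L\sum_{i\in H}\theta_i .$$

A bad state thus has $\zeta>1/2$ or $\sum_{i\in H}\theta_i<2$. The last sum has mean $m\ge8$ and variance at most $m$. By Chebyshev's inequality, it is below 2 with probability at most $m/(m-2)^2<1/4$. Hence $\nu(\text{bad})\le1/2$. ■

### C. A Performance Bound

The dual of the first-order relaxation provides a function $\sum_i\lambda^i(x_i,s)$ that satisfies Bellman's inequality in every state [1]. We depart from this construction in two ways. First, we add only the $K$ largest terms, which limits the gain that a move of the server can produce. Second, we allow Bellman's inequality to fail. The server cannot influence the law of $X_t$, so only the mean of the violation matters.

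Let $K$ be the least positive integer such that

$$K!\ge 55^{K+1}N .\tag{8}$$

By Stirling's formula, $K=(1+o(1))\ln N/\ln\ln N$.

*Lemma 2:* If $\mu^h\le55L$ for every $h$, then every policy $u$ satisfies

$$R(u)\le2K\,C(u)+(K+58)L .$$

*Proof:* For a nonnegative vector $y$, let $T(y)$ be the sum of all but its $K$ largest entries, or zero if it has at most $K$ entries. Define

$$T^h(x)=T\bigl(J^h_1(x_1),\dots,J^h_N(x_N)\bigr),\qquad \hat J^h=\sum_iJ_i^h-T^h .$$

The function $\hat J^h$ is the largest sum of at most $K$ indices. By (6), $\hat J^a\le\hat J^s+2Kc_{sa}$. Summing (5) over $i$ with $h=a$, and using $r_a\le g_a+L$, we get

$$
\begin{aligned}
r_a+\alpha P\hat J^a-\hat J^s&\le2Kc_{sa}+L+L\sum_i\theta_i^a+T^a-\alpha PT^a\\
&\le2Kc_{sa}+(K+1)L+\mathcal E,
\end{aligned}\tag{9}
$$

where the violation

$$\mathcal E=\sum_h\Bigl[L\Bigl(\sum_i\theta_i^h-K\Bigr)^++\bigl(T^h-\alpha PT^h\bigr)^+\Bigr]$$

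depends only on $x$. We claim that each of the two terms in brackets has mean at most $L/N$. Fix $h$, and note that $\sum_i\mathbb E\theta^h_i\le55$.

*1) The first term.* Given $x$, replace each $\theta^h_i(x_i)$ by an independent Bernoulli variable with that mean, and let $n$ be their sum. These variables are also unconditionally independent. By Jensen's inequality and (8),

$$\mathbb E\Bigl(\sum_i\theta^h_i-K\Bigr)^+\le\mathbb E(n-K)^+\le\mathbb E\binom n{K+1}\le\frac{55^{K+1}}{(K+1)!}\le\frac1N .$$

*2) The second term.* We have $\nu_i(J^h_i>0)\le\mathbb E\theta^h_i$. By a union bound over sets of $K$ sites, the probability that at least $K$ indices are positive is at most $\gamma=55^K/K!$. A positive index contributes to $T^h$ only if $K$ other indices are positive. Independence then gives

$$\mathbb ET^h\le\gamma\sum_i\mathbb EJ^h_i .\tag{10}$$

Next we bound the upward drift of $T^h$. For any coordinate $i$,

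$$T(y)=T(y_{-i})+\min\{y_i,m\},\tag{11}$$

where $y_{-i}$ omits that coordinate and $m$ is the $K$-th largest entry of $y_{-i}$, or zero if there is no such entry.

Let $X$ and $\tilde X$ be two consecutive state vectors. Starting from $(J^h_i(X^i))_i$, replace the coordinates one at a time by $\alpha J^h_i(\tilde X^i)$. Since $T$ is homogeneous, its total change is $\alpha T^h(\tilde X)-T^h(X)$. By (11), the change at step $i$ is

$$\min\{\alpha J^h_i(\tilde X^i),m_i\}-\min\{J^h_i(X^i),m_i\},\tag{12}$$

where $m_i$ is a function of $(\tilde X^j)_{j<i}$ and $(X^j)_{j>i}$. These states are independent, have the laws $\nu_j$, and are independent of site $i$. In particular, $\mathbb P(m_i>0)\le\gamma$.

Condition on $X$ and on $(\tilde X^j)_{j\ne i}$. By the concavity of the minimum and by (5), the conditional mean of (12) is at most $L\theta^h_i(X^i)1_{\{m_i>0\}}$. Therefore

$$(\alpha PT^h-T^h)(X)\le L\sum_i\theta^h_i(X^i)\,\mathbb P(m_i>0\mid X).$$

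The right side is nonnegative, and $m_i$ is independent of $X^i$. It follows that

$$\mathbb E(\alpha PT^h-T^h)^+\le\gamma L\sum_i\mathbb E\theta^h_i .\tag{13}$$

Stationarity converts this into a bound on the downward drift. Since $\mathbb EPT^h=\mathbb ET^h$, (10) and (13) give

$$\mathbb E(T^h-\alpha PT^h)^+=(1-\alpha)\,\mathbb ET^h+\mathbb E(\alpha PT^h-T^h)^+\le\gamma\mu^h\le\frac LN .$$

*3) Summation over time.* The claim is proved, and so $\mathbb E\mathcal E\le2L$. Evaluate (9) at $(X_t,S_t,A_t)$ and apply $\langle\cdot\rangle$. The terms in $\hat J$ telescope, leaving

$$R(u)-(1-\alpha)\,\mathbb E\hat J^{S_1}(X_1)\le2K\,C(u)+(K+3)L .$$

Since $S_1$ is independent of $X_1$, the subtracted term is at most $\max_h\mu^h\le55L$. ■

### D. Choice of the Level and Computational Aspects

*Theorem 1:* Under the assumptions of Section II-A, let

$$\kappa_N=2K+116=(2+o(1))\frac{\ln N}{\ln\ln N}.$$

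For every $\varepsilon>0$ there are a hub $h$ and a deterministic policy $\hat u$ such that

$$R(\hat u)-C(\hat u)\ \ge\ \frac{R(u)}{\kappa_N}-C(u)-\varepsilon\qquad\text{for every policy }u,$$

even when $\hat u$ is charged the costs $c^h$. The policy $\hat u$ is either that of Section III-B or one that never moves. For rational data it can be computed in time polynomial in the input size and in $\log(1/\varepsilon)$. In particular, $\Gamma^{\rm sep}(N)\le\kappa_N$.

*Proof:* Say that $L>0$ *passes* if $\mu^h\ge55L$ for some $h$. A level above all the rewards does not pass, since then $V_i=J_i^h=W_i^h=0$. Start with $L^-=0$ and with $L^+$ equal to such a level. Repeatedly test the midpoint, replacing $L^-$ if it passes and $L^+$ otherwise, until $L^+-L^-\le2\varepsilon$. No monotonicity of the test is needed.

If $L^->0$, Lemma 1 provides a policy of value at least $L^-/2$. If $L^-=0$, staying in place does the same. Lemma 2 at level $L^+$ gives $R(u)/\kappa_N-C(u)\le L^+/2$ for every $u$. This proves the inequality.

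Each test requires the solution of (3) and (4). These are $O(N^2)$ discounted stopping problems, each on the state space of a single site, and each is a linear program. For the last assertion, apply the inequality to the rewards $\kappa_Nr_i$ and let $\varepsilon\to0$. ■

Once the indices are stored, a decision takes $O(N)$ operations. When run with the rewards $\kappa_Nr_i$, the same computation also returns a number $\bar Z=L^+/2$ with

$$Z^*(1)\le\bar Z\le Z^*(\kappa_N)+\varepsilon .\tag{14}$$

This is a polynomial-time performance bound, which can be compared directly with $Z^k(1)$.

## IV. Rounding the Linear Programming Relaxations

Each marginal $\rho^I$ describes a policy that observes only the sites in $I$. Following the best of $\lceil N/k\rceil$ such policies shows that $\Gamma^k(N)\le\lceil N/k\rceil$. We do better by running many of them at once, each in a small region. For $1\le k\le N/2$, set

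$$G=\bigl\lceil\sqrt{N/k}\,\bigr\rceil,\qquad q=1+\lceil\log_Gk\rceil .$$

Note that $G\ge2$ and $kG\le N$.

### A. Grouping the Sites

Let $B(v,\delta)$ be the open ball of radius $\delta$ around $v$. The next construction combines a density net [21] with a form of sparse cover [22].

*Lemma 3:* Suppose that distinct sites are at positive distance. There are at most $G$ hubs and a partition of the sites into blocks of size at most $k$, each block $I$ having a center $v_I$ and a radius $\delta_I>0$, such that:

(a) $I\subset B(v_I,\delta_I)$, and some hub is within $2\cdot5^q\delta_I$ of $v_I$;

(b) each site lies in at most $qG$ of the *zones* $O_I=B(v_I,2\delta_I)$.

*Proof:* Let $k_j=\lceil kG^{1-j}\rceil$. Then $k_0=kG$, $k_1=k$, $k_q=1$ and $k_{j-1}\le Gk_j$. Let $\ell_v>0$ be the least radius at which the closed ball around $v$ contains at least $k_0$ sites. We have $|\ell_v-\ell_s|\le c_{vs}$.

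Scan the sites by increasing $\ell_v$. Make $v$ a hub if its closed ball of radius $\ell_v$ is disjoint from those of the earlier hubs. This yields at most $N/k_0\le G$ hubs, and every site $v$ is within $2\ell_v$ of one.

Form the blocks in rounds $j=1,\dots,q$. In round $j$, while some ball $B(v,5^{-j}\ell_v)$ contains at least $k_j$ unassigned sites, make $k_j$ of them a block with center $v$ and radius $5^{-j}\ell_v$. After round $j$, every such ball has fewer than $k_j$ unassigned sites. The same statement holds initially, with $j=0$. Since $k_q=1$, all sites are eventually assigned, and (a) holds.

Suppose that $s$ is in the zone of a block formed in round $j$ with center $v$. Then $\ell_s\ge\frac35\ell_v$, so the block lies in

$$B(s,3\cdot5^{-j}\ell_v)\subset B(s,5^{1-j}\ell_s).$$

The last ball had fewer than $k_{j-1}$ unassigned sites when the round began. Hence $s$ is in at most $k_{j-1}/k_j\le G$ zones from each round. ■

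### B. Construction of a Policy

*Theorem 2:* Under the assumptions of Section II-A, and for $1\le k\le N/2$,

$$\Gamma^k(N)\le22\,q\,5^q\,G .$$

In particular, $\Gamma^1(N)\le110\lceil\sqrt N\rceil$. For fixed $\beta>0$ and $k\le N^{1-\beta}$, we have $\Gamma^k(N)=O(\sqrt{N/k})$.

*Proof:* Both $Z^k$ and $Z^*$ are continuous in $c$. By adding a small constant to the distances between distinct sites, we may assume that Lemma 3 applies.

Take an optimal solution $(s_1,\rho)$ for $Z^k(1)$, with reward $R$ and cost $C$. Let $R_I$ be the part of $R$ earned in block $I$, and let

$$C_I=\sum_s\sum_{a\in O_I}c_{sa}F(s,a).$$

By (b), $\sum_IC_I\le qGC$.

At most $qG$ blocks have $s_1\in O_I$. For each of them, the stationary policy associated with $\rho^I$ has reward at least $R_I$ and cost $C$. We now treat the other blocks.

*1) A boundary that is seldom crossed.* Let $U_I=B(v_I,\tau)$, with $\tau$ uniform in $(\delta_I,2\delta_I)$. A move from $s$ to $a$ enters $U_I$ with probability at most $c_{sa}/\delta_I$, and only if $a\in O_I$. We can therefore fix $\tau$ so that

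$$f_I:=\sum_{s\notin U_I}\sum_{a\in U_I}F(s,a)\le C_I/\delta_I .$$

Let $\pi_I=\sum_s\sum_{a\in U_I}F(s,a)$. The vector $F$ has total mass 1, so (b) gives $\sum_I\pi_I\le qG$. Since $s_1\notin U_I$, equation (1) shows that the moves with origin in $U_I$ have total mass $\alpha\pi_I$. Hence $f_I\ge(1-\alpha)\pi_I$.

*2) Virtual servers.* Summing (1) over $s$ shows that the $x_I$-marginal $\lambda$ of $\rho^I$ solves $\lambda=(1-\alpha)\nu_I+\alpha\lambda P_I$. The unique solution is $\nu_I$.

For each block we simulate a virtual server. Its initial position is drawn from $\rho^I$ conditionally on $X_1^I$. Its actions are drawn from $\rho^I$ conditionally on $X^I_t$ and on its position. After each period, it is reset to $s_1$ with probability $1-\alpha$. By (1) and induction, the triple of state, position and action has the law $\rho^I$ *at every time*. The blocks are disjoint, so these processes are independent.

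Block $I$ is *busy* when its virtual action lies in $U_I$. Divide its busy periods into *sessions*. A new session begins in each busy period in which $t=1$ or the virtual position is outside $U_I$. A session consists of consecutive periods with no reset between them. The discounted frequency of session starts is at most $(1-\alpha)\pi_I+f_I\le2f_I$.

Assign to $I$ the hub given by (a). To *serve* a session, the real server leaves that hub, copies the virtual actions, and then returns. The outward and return trips together cost at most $(4\cdot5^q+4)\delta_I$. Serving all the sessions of $I$ would thus earn at least $R_I$ and cost at most

$$2f_I(4\cdot5^q+4)\delta_I+C_I\le10\cdot5^qC_I .$$

*3) Sharing the server.* Arrange the blocks into groups with a common hub. A block with $\pi_I\ge1/4$ forms a group alone. The others are packed into groups with total $\pi$-mass in $[1/4,1/2)$, except for at most one lighter group per hub. There are at most $4qG+G$ groups.

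The policy of a group starts at its hub. It serves a session if and only if no other block of the group is busy when that session begins. Served sessions cannot overlap. When one ends just before another begins, the triangle inequality allows the server to move directly.

Conditionally on the whole process of block $I$, each of its sessions is served with probability at least $1/2$. The policy therefore earns at least $\frac12\sum R_I$ and pays at most $10\cdot5^q\sum C_I$, where both sums are over the group.

*4) Averaging.* Let $\Lambda=11\,q\,5^qG$. Including those of the blocks with $s_1\in O_I$, we have constructed at most $6qG\le\Lambda$ policies. Their rewards sum to at least $R/2$, and their costs sum to at most $\Lambda C$. Since $Z^*\ge0$,

$$\Lambda\,Z^*(2\Lambda)\ge2\Lambda\cdot\frac R2-\Lambda C=\Lambda\,Z^k(1).$$

Thus $\Gamma^k(N)\le2\Lambda$. Finally, $q=1$ when $k=1$, and $q\le1+\lceil2/\beta\rceil$ when $k\le N^{1-\beta}$. ■

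## V. Worst-Case Examples

Both examples use sites that announce their rewards in advance. A *countdown site of length $n$* has states $0,1,\dots,n$. From state 0 it moves to $n$ with probability $p$, and otherwise stays. From a state $j\ge1$ it moves to $j-1$. Its reward is 1 in state 1 and zero elsewhere. Each nonzero state has stationary probability $p/(1+np)$. A *countdown* is a maximal interval of time spent in nonzero states.

The sites are arranged in *clusters*, within which all distances are zero. To reach exactly $N$ sites, we place additional one-state sites with zero reward at the location of some cluster. They play no role in the arguments.

### A. An Example for the Separable Models

*Theorem 3:* Let $\eta\in(0,1)$ and let $n$ be a positive integer. If $N\ge2n\lceil(300n/\eta)^n\rceil$, then $\Gamma^{\rm sep}(N)\ge2(1-\eta)n$. Consequently, for the model of Section II-A,

$$\Gamma^{\rm sep}(N)=(2+o(1))\frac{\ln N}{\ln\ln N}.$$

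*Proof:* Take two sides, each with $m=\lceil(300n/\eta)^n\rceil$ clusters. Each cluster has $n$ countdown sites of length $n$, with $p=\eta/(50n^2)$. Clusters on opposite sides are at distance $\Delta=(1-\eta)n$. Distinct clusters on the same side are at distance $2\Delta$.

A cluster is *ready* if the states of its sites are a permutation of $1,\dots,n$. This has probability at least

$$n!\,(p/2)^n\ge\Bigl(\frac{np}{2e}\Bigr)^n\ge\frac1m .$$

Both sides therefore contain a ready cluster with probability at least $(1-1/e)^2>1/3$. At times $1,n+1,2n+1,\dots$, let the server check for this event. When it occurs, the server moves to a ready cluster on the opposite side and collects $n$ rewards in $n$ periods. Otherwise it stays in place. This gives

$$\liminf_{\alpha\to1}Z^*(1)\ge\frac{n-\Delta}{3n}=\frac\eta3 .$$

Now fix any separable model $c'$ and any policy. Call a site $s$ *cheap* if $c_s^{\rm in}+c_s^{\rm out}<2\Delta$, and *expensive* otherwise. Two cheap sites $s,a$ cannot lie in distinct clusters of one side, because that would give $c'_{sa}+c'_{as}<4\Delta$. The cheap sites thus contribute at most $2np$ to the reward.

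Let $b_s^{\rm in}$ and $b_s^{\rm out}$ be the discounted frequencies of arrivals at $s$ from another site and of departures from $s$ to another site. Let $b$ be the sum of $b_s^{\rm in}$ over the expensive sites. We have

$$b_s^{\rm in}-b_s^{\rm out}=\langle1_{\{A_t=s\}}\rangle-\langle1_{\{S_t=s\}}\rangle\le(1-\alpha)\langle1_{\{A_t=s\}}\rangle .$$

The cost under $c'$ is therefore at least $2\Delta\,(b-(1-\alpha))$.

Consider a reward collected at an expensive site. If the server arrived there during the corresponding countdown, charge the reward to that arrival. Each arrival is charged at most once and is no later than the reward, so these rewards contribute at most $b$. Otherwise the server was already at the site when the countdown began. At any time $t\ge2$, a countdown begins at $S_t$ with probability at most $p$. Including time 1, these rewards contribute at most $p+(1-\alpha)$.

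Combining the estimates,

$$Z^{\rm sep}(2\Delta)\le2\Delta\bigl[(2n+1)p+2(1-\alpha)\bigr]\le0.12\,\eta+4n(1-\alpha).$$

For $\alpha$ close to 1 this is less than $Z^*(1)$, which proves the first assertion. For fixed $\eta$, the largest admissible $n$ is $(1+o(1))\ln N/\ln\ln N$. Since $\eta$ is arbitrary, Theorem 1 gives the second assertion. ■

### B. An Example for the Relaxations

In the next example, the relaxation pays for one trip to a cluster, and many sites of that cluster each count the trip as a response to their own announcement. As is usual for hierarchies of Sherali–Adams type [23], the feasible solution is built from distributions that are only locally consistent.

*Theorem 4:* For the model of Section II-A and all $1\le k\le N$,

$$\Gamma^k(N)\ge\tfrac14\bigl\lfloor\sqrt{N/k}\,\bigr\rfloor .$$

*Proof:* Let $m=\lfloor\sqrt{N/k}\rfloor$ and $n=mk$. Take $m$ clusters at mutual distance $\Delta=m/2$. Each has $n$ countdown sites, the $j$-th of which has length $j$. Set $\alpha=1-p^2$. We let $p\to0$ with $N$ and $k$ fixed, and the constants in $O(\cdot)$ may depend on $N$.

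*1) The optimal value.* Let $\kappa\le\Delta$. Countdowns in progress at time 1 contribute $O(p^2)$ to the reward of any policy. So do countdowns that begin while another site is in a nonzero state. All remaining countdowns occupy pairwise disjoint intervals of time.

Those that begin in the cluster of $S_t$ contribute at most $np$. To collect the reward of any other, the server must change clusters during its interval. That move costs $\Delta\ge\kappa$ and occurs no later than the reward. Therefore

$$Z^*(\kappa)\le\kappa np+O(p^2).\tag{15}$$

*2) A feasible solution of order $k$.* For $t\ge2$, drive site $i$ by an independent Bernoulli($p$) variable $\xi^i_t$, which starts a countdown if $X^i_{t-1}=0$.

For each set $I$ of at most $k$ sites, we couple $\xi^I$ with a signal $\sigma$, which is either a cluster or blank. Write $\mathbf e_i$ for the $i$-th unit vector. For each cluster $Q$, set

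$$\mathbb P(\sigma=Q,\ \xi^I=\mathbf e_i)=\frac p2\quad(i\in I\cap Q),\qquad \mathbb P(\sigma=Q,\ \xi^I=0)=\bigl(k-|I\cap Q|\bigr)\frac p2 .$$

All the remaining mass of the product law of $\xi^I$ goes to the blank signal. For small $p$ this defines a probability distribution, with $\mathbb P(\sigma=Q)=kp/2$. Summing over $\xi^i$ gives exactly the distribution defined for $I\setminus\{i\}$.

Draw the pairs $(\xi_t^I,\sigma_t)$ independently over $t\ge2$. Start the server at any fixed site, and let it follow a rule that depends only on the signals. If it is not on a tour at time $t$ and $\sigma_t=Q$, it begins a tour, visiting the $j$-th site of $Q$ at time $t+j-1$ for $j=1,\dots,n$. Between tours it stays in place.

Let $\rho^I$ be the discounted occupation measure of $(X^I_t;S_t,A_t)$. Given the past, including the signals, $X^I$ moves according to $P_I$. Hence (1) holds. The joint laws of the states and signals are consistent as $I$ varies, so (2) holds as well.

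The cost of this solution is at most $\Delta\cdot mkp/2=mnp/4$. To evaluate the reward of a site $i\in Q$, use $I=\{i\}$. At each time $t\ge2$, the event $\{\xi^i_t=1,\ \sigma_t=Q\}$ has probability $p/2$ and is independent of the past. With probability $1-O(p)$, the past has $X^i_{t-1}=0$ and no tour in progress. The tour then reaches $i$ exactly when its state is 1. Each of the $mn$ sites thus earns at least $p/2-O(p^2)$, and

$$Z^k(1)\ge\frac{mnp}4-O(p^2).$$

By (15), $Z^*(\kappa)<Z^k(1)$ for every $\kappa<m/4$ once $p$ is small enough. ■

Table I collects the results. By Theorem 4, the relaxation of order $k$ can match the worst-case guarantee (14) only if $k\ge N/(4\kappa_N+1)^2$.

TABLE I
WORST-CASE SCALING FACTORS UNDER THE ASSUMPTIONS OF SECTION II-A

| Approximation | Factor | Theorems |
|---|---|---|
| Best separable model | $(2+o(1))\ln N/\ln\ln N$ | 1 and 3 |
| First-order relaxation | $\Theta(\sqrt N)$ | 2 and 4 |
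| Order $k\le N^{1-\beta}$, $\beta>0$ fixed | $\Theta(\sqrt{N/k})$ | 2 and 4 |

## VI. Conclusions

For independent, stationary, exogenous sites, symmetric travel distances can be replaced by set-up and tear-down costs measured from a single hub. Multiplying the rewards by $(2+o(1))\ln N/\ln\ln N$ makes up for the change, and no separable upper bound on the distances does asymptotically better. The factor does not depend on the metric, the discount factor, or the sizes and mixing times of the chains. The same single-site computations yield an index policy and a performance bound, whose worst case is asymptotically better than that of every relaxation of order at most $N^{1-\beta}$.

The comparison is asymptotic. We have not optimized the constants, and $\kappa_N$ exceeds 300 even for small $N$. The order of $\Gamma^k(N)$ for $k=N^{1-o(1)}$ is not settled here, and the upper bounds do not cover asymmetric costs or sites that react to the server. It also remains open whether a polynomial-time policy that is not tied to one hub can achieve a constant factor.

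## References

[1] J. Le Ny and E. Feron, "Restless bandits with switching costs: linear programming relaxations, performance bounds and limited lookahead policies," in *Proc. American Control Conference*, 2006.

[2] J. Gittins and D. Jones, "A dynamic allocation index for the sequential design of experiments," in *Progress in Statistics*. North-Holland, 1974, pp. 241–266.

[3] P. Whittle, "Restless bandits: activity allocation in a changing world," *Journal of Applied Probability*, vol. 25A, pp. 287–298, 1988.

[4] C. Papadimitriou and J. Tsitsiklis, "The complexity of optimal queueing network control," *Mathematics of Operations Research*, vol. 24, no. 2, pp. 293–305, 1999.

[5] J. Banks and R. Sundaram, "Switching costs and the Gittins index," *Econometrica*, vol. 62, no. 3, pp. 687–694, 1994.

[6] M. Asawa and D. Teneketzis, "Multi-armed bandits with switching penalties," *IEEE Transactions on Automatic Control*, vol. 41, no. 3, pp. 328–348, 1996.

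[7] K. Glazebrook, D. Ruiz-Hernandez, and C. Kirkbride, "Some indexable families of restless bandit problems," *Advances in Applied Probability*, vol. 38, no. 3, pp. 643–672, 2006.

[8] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," *Journal of the ACM*, vol. 58, no. 1, 2010.

[9] D. Bertsimas and J. Niño-Mora, "Restless bandits, linear programming relaxations, and a primal-dual index heuristic," *Operations Research*, vol. 48, pp. 80–90, 2000.

[10] J. Le Ny, M. Dahleh, and E. Feron, "A linear programming relaxation and a heuristic for the restless bandit problem with general switching costs," arXiv:0805.1563, 2008.

[11] S. Guha and K. Munagala, "Multi-armed bandits with metric switching costs," in *Proc. ICALP*, 2009.

[12] J. Li and D. Liu, "Multi-token Markov game with switching costs," arXiv:2107.05822, 2021.

[13] D. Adelman and A. Mersereau, "Relaxations of weakly coupled stochastic dynamic programs," *Operations Research*, vol. 56, no. 3, pp. 712–727, 2008.

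[14] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *Journal of the ACM*, vol. 39, no. 4, pp. 745–763, 1992.

[15] C. Coester and A. Tudose, "Markov metrical task systems," arXiv:2611.37867, 2026.

[16] D. Bertsimas and G. van Ryzin, "A stochastic and dynamic vehicle routing problem in the Euclidean plane," *Operations Research*, vol. 39, no. 4, pp. 601–615, 1991.

[17] R. Cogill and S. Lall, "On decentralized policies for the stochastic k-server problem," arXiv:math/0605188, 2006.

[18] V. Desai, V. Farias, and C. Moallemi, "Approximate dynamic programming via a smoothed linear program," *Operations Research*, vol. 60, no. 3, pp. 655–674, 2012.

[19] G. Gonnet, "Expected length of the longest probe sequence in hash code searching," *Journal of the ACM*, vol. 28, no. 2, pp. 289–304, 1981.

[20] E. Altman, *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

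[21] T.-H. H. Chan, M. Dinitz, and A. Gupta, "Spanners with slack," in *Proc. European Symposium on Algorithms*, 2006.

[22] B. Awerbuch and D. Peleg, "Sparse partitions," in *Proc. IEEE Symposium on Foundations of Computer Science*, 1990.

[23] H. Sherali and W. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM Journal on Discrete Mathematics*, vol. 3, no. 3, pp. 411–430, 1990.
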